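# On the hypotheses about an $L_1$ distance that two samples can decide

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_1$-test of Biau and Györfi decides from two independent i.i.d. samples, with almost surely finitely many errors, whether the $L_1$ distance $\theta$ between two arbitrary distributions on $\mathbb R^d$ is zero. We determine what else can be decided about $\theta$. Two disjoint sets of values admit a consistent test if and only if no point of either set is the limit of an increasing sequence of points of the other. In that case the original statistic, lowered by its threshold, gives a strongly consistent test. The result extends to all functionals of the law of the likelihood ratio: each is recovered exactly after a random time, or is estimable but with no rate, or is not estimable. Finally, every convex weakly compact class of densities has a critical distance, below which the one-sided restriction persists and above which it disappears. The critical distance is zero if and only if the class is compact in norm.

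*AMS Classification:* 62G10, 62G20.

*Key words and phrases:* homogeneity testing, partitions, discernibility, total variation, convex order, slow rates of convergence.

## 1 Introduction

Let $X_1,X_2,\ldots$ and $X'_1,X'_2,\ldots$ be two independent sequences of i.i.d. random vectors in $\mathbb R^d$, with unknown laws $\mu$ and $\mu'$. Write $\|\cdot\|$ for the total variation norm and put
$$\theta=\|\mu-\mu'\|=2\sup_B|\mu(B)-\mu'(B)|\in[0,2].$$
Given disjoint sets $\Theta_0,\Theta_1\subset[0,2]$, we wish to test
$$\mathcal H_0:\theta\in\Theta_0\qquad\text{against}\qquad\mathcal H_1:\theta\in\Theta_1$$
from the first $n$ terms of both sequences. A test is *strongly consistent* if, for every pair $(\mu,\mu')$ satisfying one of the hypotheses, it a.s. errs for only finitely many $n$. Hypotheses that admit such a test are called *discernible*.

Biau and Györfi [2] proved that $\theta=0$ and $\theta>0$ are discernible with no assumption on the laws. Their argument also shows that their statistic converges a.s. to $\theta$. Can the value $0$ be replaced by another one, for instance by $2$, which expresses mutual singularity? More generally, which sets $\Theta_0,\Theta_1$ are discernible?

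For the mean of a distribution the corresponding question is classical. Cover [5] showed that one can decide whether a mean is rational, apart from a null set of irrational values. Dembo and Peres [6] proved that, under a moment condition of order greater than one, two sets of means are discernible exactly when they lie in disjoint $F_\sigma$ sets. They also proved the following general result.

**(DP)** *Two families of laws on a Euclidean space are discernible if they are contained in disjoint $F_\sigma$ sets for the topology of weak convergence.*

They obtained the converse for laws with densities in $L_p$, $p>1$. Devroye and Lugosi [7] examined many properties of a single density from this point of view. Further topological criteria are due to Ermakov [9] and to Boeken, Skapinakis, Genin and Mooij [4], while Larsson, Ruf and Ramdas [10] characterize testability with uniform error control.

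These criteria do not say which hypotheses about $\theta$ satisfy them, because $\theta$ is only lower semicontinuous. Donoho [8] explained why such functionals allow only one-sided confidence statements. Antos, Devroye and Györfi [1] showed that the Bayes error, which is $1/2-\theta/4$ for equal priors, has no universal rate of estimation. Neither fact settles discernibility, which requires no confidence level and no rate. We have not found the question in the literature, and we shall see that its answer differs from the one for the mean.

Our tests use the statistic of [2]. Let $\mu_n$ and $\mu'_n$ be the empirical measures, let $\mathcal P_n$ be a partition of $\mathbb R^d$ into $m_n$ Borel cells, and set
$$T_n=\sum_{A\in\mathcal P_n}|\mu_n(A)-\mu'_n(A)|.$$
Throughout, we assume that
$$m_n/n\to0,\qquad m_n/\ln n\to\infty,\tag{1}$$
and that, for every ball $S$,
$$\max\{\operatorname{diam}(A):A\in\mathcal P_n,\ A\cap S\neq\emptyset\}\to0.\tag{2}$$
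We say that a test *fails* at a pair if the upper limit of its error probabilities is at least $1/2$. Our negative results exhibit such pairs, so they also exclude consistency in probability.

Section 2 characterizes the discernible hypotheses about $\theta$. Section 3 does the same for all hypotheses and functionals that depend only on the law of the likelihood ratio. Section 4 determines how much a convex model changes the answer for $\theta$.

## 2 Distribution-free tests

Fix $c>2\sqrt{\ln2}$, and put
$$\varepsilon_n=c\sqrt{m_n/n},\qquad\hat\theta_n=\max(0,T_n-\varepsilon_n).$$
The strongly consistent test in [2] rejects homogeneity when $\hat\theta_n>0$. The following theorem shows that $\hat\theta_n$ decides every question about $\theta$ that can be decided at all.

**Theorem 1** *The hypotheses $\theta\in\Theta_0$ and $\theta\in\Theta_1$ are discernible if and only if*

**(L)** *no point of either set is the limit of an increasing sequence of points of the other.*

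*If (L) holds, there is a set $R$, depending only on $\Theta_0$ and $\Theta_1$, such that rejecting $\mathcal H_0$ when $\hat\theta_n\in R$ is strongly consistent. For each pair satisfying one of the hypotheses, the error probability is at most $e^{-(c^2/4-\ln2)m_n}$ for all large $n$. If (L) does not hold, every test fails at some pair of densities on $[0,1]^d$ bounded by $2$.*

Thus $\theta\le a$ is always discernible from $\theta>a$, whereas for $0<a\le2$ neither $\theta\ge a$ nor $\theta=a$ is discernible from its complement. Homogeneity is the only point hypothesis that can be decided, and mutual singularity cannot be. In contrast with Cover's theorem, removing a null set of alternative values does not help.

Condition (L) also has a concrete numerical meaning. Each decimal digit of $\theta$ is eventually known, provided that $1/2$ is written $0.4999\ldots$ If it is written $0.5$, no procedure finds the first decimal for all pairs.

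**Proof.** We first note that, for every finite signed measure $\nu$,
$$\sum_{A\in\mathcal P_n}|\nu(A)|\to\|\nu\|.\tag{3}$$
Indeed, choose disjoint compact sets $C_+$ and $C_-$ carrying all but $\delta$ of $\nu^+$ and $\nu^-$, respectively. By (2), for large $n$ no cell meets both. If $B$ is the union of the cells meeting $C_+$, then $\nu(B)-\nu(B^c)\ge\|\nu\|-4\delta$, which proves (3). In particular,
$$\theta_n=\sum_{A\in\mathcal P_n}|\mu(A)-\mu'(A)|$$
satisfies $\theta_n\le\theta$ and $\theta_n\to\theta$.

Let $\zeta=(\mu_n-\mu)-(\mu'_n-\mu')$. As in [2], we use
$$|T_n-\theta_n|\le\sum_{A\in\mathcal P_n}|\zeta(A)|=2\max_B\zeta(B),$$
where $B$ runs over the $2^{m_n}$ unions of cells. Each $n\zeta(B)$ is a sum of $2n$ independent centered variables with ranges of length one. Hoeffding's inequality therefore gives
$$\mathbf P\{|T_n-\theta_n|>\varepsilon_n\}\le2^{m_n}e^{-n\varepsilon_n^2/4}=e^{-(c^2/4-\ln2)m_n}.\tag{4}$$
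These bounds are summable by (1). Outside the event in (4),
$$\theta_n-2\varepsilon_n\le\hat\theta_n\le\theta.\tag{5}$$

Assume (L). For each $a\in\Theta_i$ choose $\delta_a>0$ such that $(a-\delta_a,a]$ contains no point of $\Theta_{1-i}$, and let $R_i$ be the union of these intervals. If two such intervals meet, one of them contains the right endpoint of the other. Hence $R_0$ and $R_1$ are disjoint. Take $R=R_1$. For large $n$, (5) puts $\hat\theta_n$ in $(\theta-\delta_\theta,\theta]$, so the test is correct. No measurability of $R$ is needed, because $\hat\theta_n$ takes finitely many values.

The negative part is deduced from Theorem 3 in the next section. ■

## 3 Functionals of the likelihood ratio

The distance $\theta$ is one value of the function
$$D(t)=\|(1-t)\mu-(1+t)\mu'\|,\qquad-1\le t\le1,$$
which we call the *profile* of the pair. Let $h$ be the density of $\mu-\mu'$ with respect to $\mu+\mu'$, and let $\tau$ be the law of $h$ under $(\mu+\mu')/2$. Then $\tau$ is a centered law on $[-1,1]$, and
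$$D(t)=2\int|u-t|\,\tau(\mathrm du).$$
So the profile carries the same information as the law of the likelihood ratio. It determines the ROC curve, every $f$-divergence, and the class of the pair in Blackwell's comparison of experiments [3].

The set $\mathcal D$ of profiles consists of the convex functions on $[-1,1]$ with $D(t)\ge2|t|$ and $D(\pm1)=2$. To recover $\tau$, extend $D$ by $2|t|$ and take one quarter of its second derivative. We give $\mathcal D$ the uniform metric and the pointwise order. Convergence of profiles implies weak convergence of the laws $\tau$, and the order is the convex order of these laws.

Define
$$T_n(t)=\sum_{A\in\mathcal P_n}|(1-t)\mu_n(A)-(1+t)\mu'_n(A)|,\qquad\hat D_n(t)=\max\Big(2|t|,\ T_n(t)-3\sqrt{m_n/n}\Big).$$
Then $\hat D_n$ belongs to $\mathcal D$ and has finitely many possible values.

Say that $D_k$ *tends to $D$ from below* if $D_k\le D$ for all large $k$ and $D_k\to D$. Let $\Phi$ map $\mathcal D$ into a separable metric space with metric $\rho$. We call $\Phi$ *continuous from below* if $\Phi(D_k)\to\Phi(D)$ along every such sequence. We call it *locally constant from below* if $\Phi(D_k)=\Phi(D)$ for all large $k$ along every such sequence.

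**Theorem 2**

*(a) If $\Phi$ is locally constant from below, then for every pair, a.s. $\Phi(\hat D_n)=\Phi(D)$ for all large $n$.*

*(b) If $\Phi$ is continuous from below, then for every pair, $\Phi(\hat D_n)\to\Phi(D)$ a.s.*

*(c) If $\Phi$ is not locally constant from below, then for all estimates $\Phi_n$ and all positive numbers $r_n\to0$, there is a pair of densities on $[0,1]^d$ bounded by $2$ for which*
$$\limsup_{n\to\infty}\mathbf P\{\rho(\Phi_n,\Phi(D))>r_n\}\ge1/2.$$

*(d) If $\Phi$ is not continuous from below, then (c) holds with $r_n$ replaced by a positive constant depending only on $\Phi$.*

There are therefore no intermediate rates. If a functional can be estimated at some rate, however slow, it can eventually be found exactly. Part (c) extends the slow rate phenomenon of [1] from the Bayes error to every functional of the profile for which it can hold.

Hypotheses that do not cover all of $\mathcal D$ require one more definition. A set $O\subset\mathcal D$ is an *upper set* if $D\in O$ and $D'\ge D$ imply $D'\in O$. Call a set *simple* if it is the difference of two open upper sets. The indicator of an open upper set is locally constant from below. Consequently,
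$$\text{the indicator of a simple set is locally constant from below.}\tag{6}$$

**Theorem 3** *Two disjoint sets of profiles are discernible if and only if their union can be covered by countably many simple sets, each of which meets at most one of the two. In that case there is a strongly consistent test that depends only on $\hat D_n$. Otherwise every test fails at some pair of densities on $[0,1]^d$ bounded by $2$.*

The negative statements all come from one proposition. Let $K$ be the set of functions $h$ on $[0,1]^d$ with $|h|\le1$ and $\int h=0$. With the weak topology of $L_2$, it is compact and metrizable. Write $\mathbf P_h$ for the probability under which the samples have densities $1+h$ and $1-h$. The corresponding $\tau$ is the law of $h$ under Lebesgue measure. Hence the set $K_D$ of those $h\in K$ that have profile $D$ is nonempty for every $D\in\mathcal D$.

**Proposition 1** *For each $n$, let $E_n$ be an event determined by the first $n$ terms of the two samples. Call $h\in K$ good if $\mathbf P_h(E_n)\ge1/2$ for all large $n$. Then there is a countable union $B$ of simple sets such that*
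$$\{D:\text{every }h\in K_D\text{ is good}\}\ \subset\ B\ \subset\ \{D:\text{some }h\in K_D\text{ is good}\}.$$

The use of weak continuity of error probabilities follows [6]. Carrying a category argument through an open map is a device from descriptive set theory (see Saint Raymond [13]), and conditions resembling local constancy from below occur in domain theory (see Selivanov [14]).

**Proof of Proposition 1.** For fixed $n$, the map $h\mapsto\mathbf P_h(E_n)$ is continuous on $K$. This is clear when $E_n$ is a product set, and it follows in general because the joint densities are bounded by $4^n$. Thus
$$V_N=\{h\in K:\mathbf P_h(E_n)<1/2\text{ for some }n\ge N\}$$
is open. For an open set $U\subset K$, put
$$O(U)=\{D:K_D\cap U\ne\emptyset\}.$$
By Lemma 1 at the end of this section, $O(U)$ is an open upper set. Define
$$B=\bigcup_{U,N}\big(O(U)\setminus O(U\cap V_N)\big),$$
where $U$ runs over a countable base of $K$.

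If $D\in O(U)\setminus O(U\cap V_N)$, then some $h\in K_D\cap U$ lies outside $V_N$, and this $h$ is good. This proves the second inclusion.

Now suppose that every $h\in K_D$ is good. The set $K_D$ is closed in the $L_2$ norm, and this norm is constant on it. So the weak and norm topologies agree on $K_D$, which is therefore a Baire space. It is covered by the relatively closed sets $K_D\setminus V_N$. One of them contains a nonempty set $K_D\cap U$ with $U$ in the base. This means that $D\in O(U)\setminus O(U\cap V_N)$. ■

**Proof of Theorem 2.** Let $\bar D_n$ be defined like $T_n(\cdot)$, with $\mu,\mu'$ in place of $\mu_n,\mu'_n$. Then $\bar D_n\le D$, and $\bar D_n\to D$ pointwise by (3). The convergence is uniform, since all these functions are $2$-Lipschitz.

Put $L_n=\sum_{A\in\mathcal P_n}|\mu_n(A)-\mu(A)|$, and define $L'_n$ similarly. Then
$$\sup_t|T_n(t)-\bar D_n(t)|\le2\max(L_n,L'_n).$$
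The argument for (4) gives $\mathbf P\{2L_n>\varepsilon\}\le2^{m_n}e^{-n\varepsilon^2/8}$, and likewise for $L'_n$. Since $9/8>\ln2$, the Borel–Cantelli lemma shows that a.s., for all large $n$,
$$\bar D_n-6\sqrt{m_n/n}\le\hat D_n\le D.$$
Hence
$$\hat D_n\text{ tends to }D\text{ from below a.s.}\tag{7}$$
This proves (a) and (b).

For (c) and (d), let $r_n\to r\ge0$. Suppose that, for every $D'\in\mathcal D$ and every $h\in K_{D'}$,
$$\limsup_{n\to\infty}\mathbf P_h\{\rho(\Phi_n,\Phi(D'))>r_n\}<1/2.\tag{8}$$
Let $D_k$ tend to $D$ from below, and apply Proposition 1 to
$$E_n=\{\rho(\Phi_n,\Phi(D))\le r_n\}.$$
By (8), $D\in B$. By (6), $D_k\in B$ for all large $k$. For such a $k$, choose a good $h\in K_{D_k}$. For large $n$, the event $E_n$ has $\mathbf P_h$-probability at least $1/2$, while $\{\rho(\Phi_n,\Phi(D_k))\le r_n\}$ has probability greater than $1/2$. The two events intersect, and so
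$$\rho(\Phi(D_k),\Phi(D))\le2r\qquad\text{for all large }k.$$
With $r=0$ this proves (c). If $\Phi$ is not continuous from below, this conclusion is false for some $D$, some sequence $(D_k)$ and some $r>0$. This proves (d). ■

**Proof of Theorem 3.** Suppose that $B_1,B_2,\ldots$ is a cover as in the statement. Find the first $i$ with $\hat D_n\in B_i$, and choose the hypothesis that $B_i$ meets, deciding arbitrarily if this does not specify one. By (6) and (7), the index is a.s. eventually the first $i$ with $D\in B_i$. The test is therefore strongly consistent.

Conversely, suppose that some test fails at no $h\in K$ satisfying either hypothesis. Apply Proposition 1 to its acceptance regions. Every $h$ under the null hypothesis is good, and no $h$ under the alternative is good. So $B$ contains the first set of profiles and misses the second. The rejection regions give the other half of the cover. ■

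**End of the proof of Theorem 1.** For $0\le a\le2$, the function $D^a(t)=\max(a,2|t|)$ is a profile with $\theta=a$. Suppose that $a\in\Theta_i$ is the limit of an increasing sequence $a_k\in\Theta_{1-i}$. Then $D^{a_k}$ tends to $D^a$ from below. By (6), every simple set containing $D^a$ meets both hypotheses, and Theorem 3 applies. ■

**Remark 1.** An $f$-divergence has the form $\int\psi\,\mathrm d\tau$ with $\psi$ convex and lower semicontinuous. It is monotone and lower semicontinuous on $\mathcal D$, hence continuous from below. For example, one can decide whether the Kullback–Leibler divergence is at most a given number. One can also decide whether $\mu\le M\mu'$ for a given $M\ge1$, since this says that $D(t)=2t$ at $t=(M-1)/(M+1)$.

On the other hand, contracting $\tau$ by $u\mapsto su$, with $s\uparrow1$, approximates any profile from below by pairs with bounded likelihood ratios. So one cannot decide whether the Kullback–Leibler divergence is finite, whether $\mu\le M\mu'$ for some $M$, or whether $\mu\ll\mu'$. Nor can the mass of the singular part be consistently estimated. ■

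**Remark 2.** For arbitrary sets of profiles, the analogue of (L) is not sufficient. Take the centered laws $\tau$ on $\{-u,1/(4u)\}$, for $1/4\le u\le1$. They have equal variances, so no two are comparable. Yet rational $u$ is not discernible from irrational $u$, because simple sets are $F_\sigma$. ■

The following lemma is essentially Ryff's description [12] of the weak closure of the rearrangements of a function.

**Lemma 1** *If $U\subset K$ is open, then $O(U)$ is an open upper set.*

**Proof.** Let $h\in K_D\cap U$. Since Lebesgue measure is nonatomic, we can write $h=q\circ\sigma$, where $q$ is the quantile function of $\tau$ and $\sigma:[0,1]^d\to[0,1]$ is uniformly distributed. If $q'$ is the quantile function associated with $D'$, then $q'\circ\sigma\in K_{D'}$. As $D'\to D$, we have $q'\to q$ a.e., so $q'\circ\sigma\to h$ in $L_2$. Hence $O(U)$ is open.

Now let $D'\ge D$, with associated law $\tau'$. Let $h_k$ be obtained by averaging $h$ over the dyadic cubes of side $2^{-k}$. By Jensen's inequality, the law of $h_k$ precedes $\tau'$ in the convex order. Strassen's theorem [15] provides a Markov kernel $\kappa$ that carries the law of $h_k$ to $\tau'$, with $\kappa(u,\cdot)$ having mean $u$.

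On each of these cubes, choose $g_k$ to have law $\kappa(u,\cdot)$ under normalized Lebesgue measure, where $u$ is the value of $h_k$ there. Then $g_k\in K_{D'}$, and $g_k$ has the same integral as $h$ over each cube. Thus $g_k\to h$ weakly, and $g_k\in U$ for large $k$. ■

## 4 Convex models

We now ask which assumptions on the laws remove restriction (L). Let $\mathcal F$ be a nonempty convex class of densities on $\mathbb R^d$ that is weakly compact in $L_1$. By the Dunford–Pettis theorem, the latter condition means that $\mathcal F$ is closed, uniformly integrable and tight.

With the weak topology, $\mathcal G=\mathcal F\times\mathcal F$ is compact and metrizable. For $p=(f,g)\in\mathcal G$, put $\theta(p)=\int|f-g|$. This function is lower semicontinuous, and its range is an interval $I$ containing $0$. Call $p$ *unstable* if $\theta$ is discontinuous at $p$. The *critical distance* of the model is
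$$a_c=\sup\{\theta(p):p\text{ is unstable}\},$$
with $a_c=0$ if no pair is unstable.

**Theorem 4** *Let $\Theta_0$ and $\Theta_1$ be disjoint subsets of $I\setminus\{a_c\}$. The hypotheses $\theta\in\Theta_0$ and $\theta\in\Theta_1$ are discernible over $\mathcal G$ if and only if both of the following conditions hold:*

*(i) $\Theta_0$ and $\Theta_1$ are contained in disjoint $F_\sigma$ sets;*

*(ii) no point $a<a_c$ of either set is the limit of an increasing sequence of points of the other.*

*Otherwise every test fails at some pair in $\mathcal G$. Moreover, $a_c=0$ if and only if $\mathcal F$ is compact in the $L_1$ norm.*

Above $a_c$, then, the distance behaves like a mean. Below $a_c$, the model allows no more decisions than are possible without any assumption. We do not classify hypotheses involving the value $a_c$ itself.

A single discontinuity does not prevent discernibility, so the proof must produce many of them. Lemma 2 below shows that in a convex model unstable pairs reproduce themselves.

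We use two elementary facts. First, $p\mapsto\mathbf P_p(E_n)$ is continuous for every event $E_n$ determined by the first $n$ terms of the samples. This holds for product sets, and it extends to Borel sets because the joint densities are uniformly integrable and tight. Second, for $0<s\le1$, the map
$$p=(f,g)\ \mapsto\ p^s=(f,f+s(g-f))$$
sends $\mathcal G$ into itself, is jointly continuous in $(p,s)$, and multiplies $\theta$ by $s$. In particular, it preserves instability.

**Proposition 2** *Let $0<a<a_c$, and let $E_n$ be events as in Proposition 1. Call $p\in\mathcal G$ good if $\mathbf P_p(E_n)\ge1/2$ for all large $n$. If every pair with $\theta=a$ is good, then for every $a'<a$ sufficiently close to $a$, some pair with $\theta=a'$ is good.*

**Proof.** Let $J$ be the set of unstable pairs with $\theta=a$. It is nonempty, by scaling. On its closure $\bar J$ we have $\theta\le a$, so
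$$S=\{p\in\bar J:\theta(p)=a\}=\bar J\cap\bigcap_{j\ge1}\{\theta>a-1/j\}$$
is a $G_\delta$ subset of a compact metric space. Hence it is a Baire space. It is covered by the closed sets
$$C_N=\{p:\mathbf P_p(E_n)\ge1/2\text{ for all }n\ge N\}.$$
There are therefore an integer $N$ and an open set $U$ with $\emptyset\ne U\cap S\subset C_N$. Since $J\subset S\subset\bar J$, the set $U\cap J$ is nonempty and dense in $U\cap\bar J$. Consequently,
$$U\cap\bar J\subset C_N.\tag{9}$$

Fix $p\in U\cap J$. By Lemma 2, for every $b>a$ sufficiently close to $a$, there are unstable pairs $q_k\to p$ with $\theta(q_k)\to b$. For large $k$, scaling $q_k$ by $a/\theta(q_k)$ gives an element of $J$, and these elements converge to $p^{a/b}$. Thus $p^{a/b}\in\bar J$. If $b$ is close enough to $a$, this pair also lies in $U$, so it is good by (9). Its distance is $a^2/b$, which takes all values slightly smaller than $a$. ■

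**Proof of Theorem 4.** Suppose that a test fails at no pair satisfying either hypothesis. Proposition 2, applied to its acceptance regions and to its rejection regions, gives (ii).

For (i), fix $p$ with $\theta(p)=b>0$. Let $\pi_n(a)$ be the acceptance probability at $p^{a/b}$, where $p^0=(f,f)$. It is a continuous function of $a\in[0,b]$. The sets
$$\{a:\liminf_n\pi_n(a)>1/2\}\qquad\text{and}\qquad\{a:\limsup_n\pi_n(a)<1/2\}$$
are disjoint $F_\sigma$ sets containing $\Theta_0\cap[0,b]$ and $\Theta_1\cap[0,b]$, respectively. Unless $I=\{0\}$, which is trivial, $I$ is a countable disjoint union of intervals each contained in such a $[0,b]$. This proves (i).

Conversely, assume (i) and (ii), and let $F_0,F_1$ be the sets given by (i). The set $\{\theta>a_c\}$ is open in $\mathcal G$, and $\theta$ is continuous on it. Hence
$$\{p:\theta(p)\in F_i\cap(a_c,2]\},\qquad i=0,1,$$
are disjoint $\sigma$-compact sets. So are the corresponding families of laws of $(X_1,X'_1)$, and (DP) provides a strongly consistent test between them. Theorem 1 provides one between $\Theta_0\cap[0,a_c)$ and $\Theta_1\cap[0,a_c)$. Use the first test when $\hat\theta_n>a_c$, and the second otherwise. Since $\hat\theta_n\to\theta\ne a_c$ a.s., the combined test is strongly consistent.

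Finally, if $\mathcal F$ is compact in norm, its weak and norm topologies agree, and no pair is unstable. If it is not, some sequence $f_k$ in $\mathcal F$ converges to some $f\in\mathcal F$ weakly but not in norm. Then $(f,f)$ is unstable, and Lemma 2 gives $a_c>0$. ■

**Corollary 1** *For a convex weakly compact class $\mathcal F$ of densities, the following are equivalent:*

*(a) $\mathcal F$ is compact in the $L_1$ norm;*

*(b) for every $a$, the hypotheses $\theta=a$ and $\theta\ne a$ are discernible over $\mathcal G$;*

*(c) there are estimates $\tilde\theta_n$ and numbers $r_n\to0$ such that $\mathbf P_p\{|\tilde\theta_n-\theta(p)|>r_n\}\to0$ for every $p\in\mathcal G$.*

**Proof.** Under (a), $\theta$ is continuous on $\mathcal G$, and (DP) gives (b). The functions $\theta-\theta_n$ are equicontinuous in norm, so by (3) they tend to zero uniformly on $\mathcal G$. Together with (4), this gives (c) with $\tilde\theta_n=T_n$.

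If (a) is false, choose $0<a<a_c$. Theorem 4 excludes (b). Proposition 2, applied to $E_n=\{|\tilde\theta_n-a|\le r_n\}$, excludes (c). ■

**Remark 3.** The transition can occur at any point of $(0,2)$. Fix $0<\delta<1$, and let $\mathcal F$ consist of the densities
$$s(1+u)\mathbf 1_{[0,1]}+(1-s)\mathbf 1_{(1,2]},\qquad0\le s\le1,\quad|u|\le\delta,\quad\int_0^1u=0.$$
Here $I=[0,2]$, and we claim that $a_c=4\delta/(1+\delta)$.

For two members with weights $s,s'$, put $v=|s-s'|$ and $w=\delta(s+s')$. These quantities are weakly continuous, and convexity of the absolute value gives
$$2v\le\theta\le v+\max(v,w).$$
Pairs with $v\ge w$ are therefore stable. For the others, $w\le\delta(2-v)$ gives $v<2\delta/(1+\delta)$ and $\theta\le v+w<4\delta/(1+\delta)$.

Conversely, take $s=1$, $u=u'=0$ and any $v<2\delta/(1+\delta)$, so that $\theta=2v$. Replacing $u$ and $-u'$ by $\delta$ times the $k$th Rademacher function raises the distance to $v+w>2v$. These pairs converge weakly to the original one, which is thus unstable. This proves the claim. ■

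For the last lemma we recall the fundamental theorem on Young measures (Pedregal [11], Chapter 6). If $h_k\to h$ weakly in $L_1(\mathbb R^d)$, there are a subsequence and a probability kernel $(\nu_x)$ on $\mathbb R$ such that, along the subsequence,
$$\int\psi(x,h_k(x))\,\mathrm dx\to\iint\psi(x,u)\,\nu_x(\mathrm du)\,\mathrm dx.\tag{10}$$
This holds for every $\psi$ that is measurable in $x$, continuous in $u$, and bounded in absolute value by $|u|$ plus an integrable function of $x$. In particular, $\nu_x$ has mean $h(x)$ for almost every $x$.

**Lemma 2** *Let $p$ be unstable. For every $b>\theta(p)$ sufficiently close to $\theta(p)$, there are unstable pairs $q_k\to p$ with $\theta(q_k)\to b$.*

**Proof.** Write $p=(f,g)$, and choose $p_k=(f_k,g_k)\to p$ with $\lim\theta(p_k)>\theta(p)$. Put $h_k=f_k-g_k$ and $h=f-g$, and pass to a subsequence satisfying (10). Let $\xi_x$ and $\xi'_x$ be independent with law $\nu_x$. For $0\le t\le1$, define the continuous functions
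$$\varphi(t)=\int\mathbf E|(1-t)h(x)+t\xi_x|\,\mathrm dx,\qquad\chi(t)=\int\mathbf E|(1-t)\xi'_x+t\xi_x|\,\mathrm dx.$$
By Jensen's inequality, $\varphi\ge\varphi(0)=\theta(p)$, and by (10), $\varphi(1)=\lim\theta(p_k)>\varphi(0)$.

It follows that, for $x$ in a set of positive measure, $\nu_x$ charges both open half-lines. For such $x$, the variable $(1-t)\xi'_x+t\xi_x$ takes both signs with positive probability, and it has mean $h(x)$. Therefore
$$\chi(t)>\varphi(0)\qquad\text{for every }t\in[0,1].$$
Let $t_0<1$ be the largest $t$ with $\varphi(t)=\varphi(0)$. Then $\chi(t_0)>\varphi(t_0)$, so $\chi>\varphi$ on some interval $[t_0,t_1]$ with $t_1>t_0$.

Given $b\in(\varphi(0),\varphi(t_1))$, choose $t$ in this interval with $\varphi(t)=b$, and set
$$q_k=(1-t)p+tp_k.$$
Then $q_k\to p$, and $\theta(q_k)\to b$ by (10).

It remains to show that $q_k$ is unstable for large $k$. For fixed $k$, the pairs $(1-t)p_l+tp_k$ belong to $\mathcal G$ and converge to $q_k$ as $l\to\infty$. By (10), their distances converge to
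$$\int\mathbf E|(1-t)\xi'_x+th_k(x)|\,\mathrm dx.$$
By (10) once more, this quantity tends to $\chi(t)>b$ as $k\to\infty$. Hence it exceeds $\theta(q_k)$ for all large $k$. ■
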